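# Mean eigenvector overlaps in the complex Ginibre and Girko ensembles by integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Chalker–Mehlig formulae for the mean diagonal and off-diagonal eigenvector overlaps in Ginibre's ensemble of complex Gaussian $N\times N$ matrices. Two integrations by parts express both overlap densities through the ordinary eigenvalue correlation functions, without moment determinants, recursions or new orthogonal polynomials. This gives closed forms for every $N\ge2$. It also gives the large-$N$ formulae with exponentially small error on compact subsets of the open unit disk, uniformly in the separation of the eigenvalues. The same argument applies to Girko's complex elliptic ensemble with fixed $|\tau|<1$, away from the boundary of the ellipse.

## I. Introduction

The eigenvectors of a Hermitian matrix can be chosen orthonormal, so that their scalar products carry no information. For a non-Hermitian matrix these scalar products determine how far eigenvalues move under a perturbation and how large transients can become. Chalker and Mehlig [1,2] introduced two densities which measure them on average. For Ginibre's ensemble [3] they wrote the densities as banded determinants and evaluated these when one argument is at the origin. They reached general points, for large $N$, by a heuristic separation of near and distant eigenvalues. They treated Girko's ensemble [4] diagrammatically.

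Their predictions for Ginibre's ensemble have since been proved. Walters and Starr [5] obtained the diagonal density from a three-term recursion. The off-diagonal density is harder. Bourgade and Dubach [6] established it at microscopic and mesoscopic separations, using rigidity and local translation invariance of conditioned point processes. Crawford and Rosenthal [7] treated macroscopic separations.

Closest to the present paper is the work of Akemann, Tribe, Tsareas and Zaboronski [8], who found the answer for finite $N$, with any number of eigenvalues fixed. They absorb the overlap into a deformed weight, invert its tridiagonal moment matrix, and sum the resulting biorthogonal polynomials to a closed kernel. They then pass from diagonal to off-diagonal overlaps by exchanging variables.

For Girko's ensemble the diagonal density is known exactly [9]. The macroscopic off-diagonal density has been rederived with diagrams [10] and replicas [11], but we know of no earlier proof of it.

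Here we show that the deformed weight is not needed. With two eigenvalues fixed, the off-diagonal overlap becomes one of four averages of a trace of two resolvents. Integration by parts gives two linear equations for two of these averages, with right-hand sides determined by the eigenvalue two-point function. Solving them takes one subtraction.

The tools have precedents. The triangular form was used in [1,2], and keeping its lower block as a full random matrix follows Fyodorov [12]. Treating conjugate variables as independent follows [8]. Our second identity is the loop equation for a mixed trace, familiar from the two-matrix model [13] (see also [14]), with characteristic polynomials inserted. What we add is the observation that these equations close and can be solved algebraically at finite $N$. A different relation between overlaps and eigenvalue correlations, in the bulk limit, was found with replicas in [15].

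Section II defines the problem and lists the classical facts used. Section III contains the whole proof for Ginibre's ensemble, and Sec. IV extends it to Girko's. The results are collected in Sec. V. Section VI gives two implications and Sec. VII concludes.

## II. Formulation of the problem

### A. Ensembles of non-Hermitian matrices

Let $N\ge2$, fix $-1<\tau<1$, and put $\kappa=1-\tau^2$. We consider complex $N\times N$ matrices with density

$$
P(J)\propto\exp\big(-\operatorname{Tr}JJ^\dagger+\tau\operatorname{Re}\operatorname{Tr}J^2\big).\tag{1}
$$

This is Girko's ensemble, and $\tau=0$ is Ginibre's. Averages are written $\langle\cdots\rangle$. The letters $C,c$ denote positive constants which may change from line to line.

### B. Densities of left and right eigenvectors

The eigenvalues $\lambda_\alpha$ are almost surely distinct. Normalize the eigenvectors by $\langle L_\alpha|R_\beta\rangle=\delta_{\alpha\beta}$, and set $O_{\alpha\beta}=\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle$. The objects of study are the continuous densities

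$$
\mathcal O(z)=\Big\langle\sum_\alpha O_{\alpha\alpha}\,\delta(z-\lambda_\alpha)\Big\rangle,\qquad
\mathcal O(z_1,z_2)=\Big\langle\sum_{\alpha\ne\beta}O_{\alpha\beta}\,\delta(z_1-\lambda_\alpha)\,\delta(z_2-\lambda_\beta)\Big\rangle .\tag{2}
$$

The large-$N$ results of [2] refer to entries of variance $1/N$ and include a prefactor $1/N$. In that convention the densities are

$$
O(\zeta)=\kappa^{-1}\mathcal O(z),\qquad O(\zeta_1,\zeta_2)=N\kappa^{-2}\,\mathcal O(z_1,z_2),\qquad z=\sqrt{N/\kappa}\;\zeta .\tag{3}
$$

The Chalker–Mehlig formulae state that, for $\tau=0$ and inside the unit disk,

$$
O(\zeta)\simeq\frac N\pi\big(1-|\zeta|^2\big),\qquad
O(\zeta_1,\zeta_2)\simeq-\frac{N^2}{\pi^2}\,(1-\zeta_1\bar\zeta_2)\,\varphi\big(N|\zeta_1-\zeta_2|^2\big),\tag{4}
$$

where $\varphi$ is the entire function

$$
\varphi(s)=\frac{1-(1+s)e^{-s}}{s^2}=\int_0^1te^{-st}\,dt .\tag{5}
$$

### C. Triangular form and eigenvalue correlations

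We use two classical facts [3,16,17]. Write $\mu(z)=\exp(-|z|^2+\tau\operatorname{Re}z^2)$.

First, up to unitary conjugation, $J$ is distributed as an upper triangular matrix $T$ with density proportional to

$$
\prod_{k<l}|T_{kk}-T_{ll}|^2\;\prod_k\mu(T_{kk})\;\prod_{k<l}e^{-|T_{kl}|^2}.\tag{6}
$$

The diagonal of $T$ lists the eigenvalues in uniformly random order.

Second, the $m$-point correlation function of the eigenvalues is

$$
\rho_m=\pi^{-m}\prod_{i=1}^m\mu(z_i)\,\det\big[\mathcal K(z_i,\bar z_j)\big]_{i,j=1}^m,\qquad
\mathcal K(z,w)=\sum_{k<N}p_k(z)p_k(w).\tag{7}
$$

Here $p_k$ are the orthonormal polynomials for $\mu(z)\,d^2z/\pi$, and they have real coefficients. For $\tau=0$ they are $z^k/\sqrt{k!}$.

## III. Ginibre's ensemble

### A. Change of basis

This step holds for every $\tau$. Let $m=1$ or $2$, let $G$ be drawn from the ensemble of size $n=N-m$, and write $H=G^\dagger$. For independent complex variables $z_i,w_j$, with $i,j\le m$, define

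$$
\Psi=\gamma\prod_{i=1}^m\det(z_i-G)\det(w_i-H),\qquad A_i=(z_i-G)^{-1},\qquad B_j=(w_j-H)^{-1},\tag{8}
$$

$$
\Phi=\langle\Psi\rangle,\qquad U_{ij}=\big\langle\Psi\,(1+\operatorname{Tr}A_iB_j)\big\rangle .\tag{9}
$$

The constant $\gamma$ is chosen below. For $n=0$, determinants are $1$ and traces are $0$. By Cramer's rule, $\Psi B_j$ and $\Psi A_iB_j$ are polynomials in all the variables. For $m=2$ we abbreviate

$$
u=z_1-z_2,\qquad v=w_1-w_2,\qquad s=uv .
$$

Fix the first $m$ diagonal entries of $T$ to be the $z_i$, and put $w_i=\bar z_i$. By (6), the lower $n\times n$ block has the law of the triangular form of $G$, reweighted by $\Psi$. In averages of unitarily invariant functions we may therefore identify this block with $G$.

In particular, for a suitable $\gamma=\gamma(N,m,\tau)$, we have $\rho_1=\pi^{-1}\mu(z_1)\Phi$ when $m=1$, and $\rho_2=\pi^{-2}\mu(z_1)\mu(z_2)\,s\Phi$ when $m=2$. Comparing with (7), and writing $K_{ij}=\mathcal K(z_i,w_j)$, gives

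$$
\Phi=K_{11}\quad(m=1),\qquad s\Phi=\Delta:=K_{11}K_{22}-K_{12}K_{21}\quad(m=2).\tag{10}
$$

These identities hold for all $w_j$, because a polynomial which vanishes on $w=\bar z$ vanishes identically.

For $m=1$, let $(z_1,a)$ be the first row of $T$. Then $|R_1\rangle=(1,0)^T$ and $\langle L_1|=(1,aA_1)$. Averaging over the standard Gaussian row $a$ turns $O_{11}$ into $1+\operatorname{Tr}A_1B_1$.

For $m=2$, with $\beta=t/u$,

$$
T=\begin{pmatrix}z_1&t&a\\0&z_2&b\\0&0&G\end{pmatrix},\qquad
\begin{aligned}
|R_1\rangle&=(1,0,0)^T, & \langle L_1|&=\big(1,\beta,(a+\beta b)A_1\big),\\
|R_2\rangle&=(-\beta,1,0)^T, & \langle L_2|&=(0,1,bA_2).
\end{aligned}
$$

Hence $O_{12}=-\bar\beta\,[\beta+(a+\beta b)A_1B_2b^\dagger]$. Its average over $t,a,b$ is $-(1+\operatorname{Tr}A_1B_2)/s$.

In both cases the weight ($\Psi$ or $s\Psi$) cancels every denominator, so the integrals converge absolutely. We obtain

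$$
\mathcal O(z_1)=\frac{\mu(z_1)}\pi\,U_{11}\Big|_{m=1},\qquad
\mathcal O(z_1,z_2)=-\frac{\mu(z_1)\mu(z_2)}{\pi^2}\,U_{12}\Big|_{m=2},\qquad w_j=\bar z_j .\tag{11}
$$

### B. Integration by parts

Now let $\tau=0$. Write $\partial_j=\partial/\partial w_j$ and $\theta_j=w_j\partial_j$. For a matrix $X$ whose entries are polynomials in those of $G$ and $H$, put $\operatorname{div}_GX=\sum_{k,l}\partial X_{kl}/\partial G_{kl}$, and define $\operatorname{div}_H$ likewise. These are Wirtinger derivatives, so $G$ and $H$ count as independent. Gaussian integration by parts gives

$$
\langle\operatorname{Tr}HX\rangle=\langle\operatorname{div}_GX\rangle,\qquad
\langle\operatorname{Tr}GX\rangle=\langle\operatorname{div}_HX\rangle .\tag{12}
$$

The derivatives we need are

$$
\frac{\partial\Psi}{\partial G_{kl}}=-\Psi\sum_i(A_i)_{lk},\qquad
\frac{\partial\Psi}{\partial H_{kl}}=-\Psi\sum_j(B_j)_{lk},\qquad
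\frac{\partial(B_j)_{pq}}{\partial H_{kl}}=(B_j)_{pk}(B_j)_{lq},
$$

together with $\partial_j\Psi=\Psi\operatorname{Tr}B_j$ and $\partial_jB_j=-B_j^2$. They give

$$
\operatorname{div}_G(\Psi B_j)=-\Psi\sum_i\operatorname{Tr}A_iB_j\tag{13}
$$

and, for $m=2$ and $Y=A_i$ or $Y=1$,

$$
\begin{aligned}
\operatorname{div}_H(\Psi YB_j)&=\Psi\big[\operatorname{Tr}(YB_j)\operatorname{Tr}B_j-\operatorname{Tr}YB_j^2-\operatorname{Tr}YB_1B_2\big]\\
&=\partial_j\big(\Psi\operatorname{Tr}YB_j\big)+\Psi\operatorname{Tr}Y(B_1-B_2)/v .
\end{aligned}\tag{14}
$$

The last step uses the resolvent identity $B_1-B_2=-vB_1B_2$.

Take $X=\Psi B_j$ in the first equation of (12). Since $HB_j=w_jB_j-1$, its left side is $(\theta_j-n)\Phi$. With (13) and $n+m=N$, this gives the first identity,

$$
V_j:=\sum_iU_{ij}=(N-\theta_j)\Phi .\tag{15}
$$

For $m=1$ this already determines $U_{11}$.

For $m=2$, take $X=\Psi A_iB_2$ in the second equation of (12). Since $GA_i=z_iA_i-1$, its left side is $z_i(U_{i2}-\Phi)-\partial_2\Phi$. With (14), this gives the second identity,

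$$
z_i(U_{i2}-\Phi)=\partial_2U_{i2}+(U_{i1}-U_{i2})/v .\tag{16}
$$

When (16) is summed over $i$, its right side involves only the known quantities $V_j$. We thus have

$$
U_{12}+U_{22}=V_2,\qquad z_1U_{12}+z_2U_{22}=(z_1+z_2)\Phi+\partial_2V_2+(V_1-V_2)/v .
$$

Subtract $z_2$ times the first equation from the second, and multiply by $s$. Using $\partial_2s=-u$,

$$
us\,U_{12}=(z_1+z_2)\Delta+(\partial_2-z_2)(sV_2)+sV_1/v .\tag{17}
$$

### C. Closed forms for finite $N$

It remains to carry out the derivatives. Put

$$
K(x)=\sum_{k<N}\frac{x^k}{k!},\qquad F(x)=\sum_{k<N}(N-k)\frac{x^k}{k!},\qquad M(x)=\frac{x^N}{(N-1)!}.\tag{18}
$$

Subscripts $ij$ denote evaluation at $x_{ij}=z_iw_j$, in agreement with the earlier meaning of $K_{ij}$. Comparing coefficients shows that

$$
F=NK-xK',\qquad xK'=xK-M,\qquad F'=F-K .\tag{19}
$$

For $m=1$, Eqs. (10), (11) and (15) give

$$
\mathcal O(z)=\pi^{-1}e^{-|z|^2}F(|z|^2).\tag{20}
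$$

For $m=2$, Eqs. (10) and (15) give $sV_1=(N-\theta_1+w_1/v)\Delta$ and $sV_2=(N-\theta_2-w_2/v)\Delta$. Insert these in (17). The terms in $v^{-2}$ cancel, because $\partial_2(w_2/v)=w_1/v^2$. Multiplying by $v$ leaves

$$
s^2U_{12}=v\big[z_1+z_2+(\partial_2-z_2)(N-\theta_2)\big]\Delta+(N+x_{22}-\theta_1-\theta_2)\Delta .
$$

Since $(N-\theta_2)\Delta=K_{11}F_{22}-F_{12}K_{21}$ and $F'=F-K$, the first term equals

$$
(x_{11}-x_{12})K_{11}K_{22}-(x_{21}-x_{22})K_{12}K_{21}-sF_{12}K_{21}.
$$

Since $xK'=xK-M$, the second equals

$$
(N-x_{11})K_{11}K_{22}-(N+x_{22}-x_{12}-x_{21})K_{12}K_{21}+W,
$$

where $W=M_{11}K_{22}+K_{11}M_{22}-M_{12}K_{21}-K_{12}M_{21}$. Adding the two,

$$
\boxed{\;s^2U_{12}=(N-x_{12})\,\Delta-sF_{12}K_{21}+W\;}\tag{21}
$$

Together with (11), this is the off-diagonal density for every $N\ge2$.

As a check, put $z_2=w_2=0$. The right side becomes $N\sum_{k=2}^Nx_{11}^k/k!$, which reproduces the value of $\mathcal O(z,0)$ found in [2].

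### D. The limit of large $N$

By (19), $F=(N-x)K+M$. Replace $K$ by $e^x$ and $M$ by $0$. Since $x_{12}+x_{21}=x_{11}+x_{22}-s$, Eq. (21) turns into

$$
U_{12}^\infty=e^{x_{11}+x_{22}}\,(N-x_{12})\,\varphi(s),
$$

and (20) turns into $(N-|z|^2)/\pi$. By (3) and (11) these are exactly the formulae (4). We now bound the error.

Suppose that all $|z_i|,|w_j|\le r\sqrt N$, where $r=1-d/\sqrt N\in(0,1]$. For $|x|\le Nr^2$, the inequality $r\le e^{r-1}$ gives

$$
\sum_{k\ge N}\frac{|x|^k}{k!}\le r^Ne^{|x|/r}\le e^{|x|+N(r-1)+N(r-r^2)}=e^{|x|-d^2}.\tag{22}
$$

This bounds both $|K(x)-e^x|$ and $|M(x)|/N$. The error in (20) is therefore at most $Ne^{-d^2}$.

For (21), note that $|K(x)|\le e^{|x|}$. Also, $|x_{11}|+|x_{22}|$ and $|x_{12}|+|x_{21}|$ are both at most

$$
\tfrac12\sum_i\big(|z_i|^2+|w_i|^2\big)=\operatorname{Re}(x_{11}+x_{22})+\tfrac12\sum_i|z_i-\bar w_i|^2 .
$$

Hence the entire function $\mathcal E=e^{-x_{11}-x_{22}}(U_{12}-U_{12}^\infty)$ satisfies

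$$
|s|^2|\mathcal E|\le CN(1+|s|)\exp\Big(-d^2+\tfrac12\sum_i|z_i-\bar w_i|^2\Big).\tag{23}
$$

Now let $w_i=\bar z_i$ and $|z_i|\le\sqrt N-d-1$. If $s\ge1$, use (23) directly. If $s<1$, keep $z_2,w_2$ fixed, use (23) on the torus $|u|=|v|=1$, and apply the maximum principle in $z_1$ and in $w_1$. In either case,

$$
|\mathcal E|\le CNe^{-d^2}/(1+s).\tag{24}
$$

In this region $\varphi(s)\ge c(1+s)^{-2}$, $s\le4N$ and $|N-x_{ij}|\ge\sqrt N$. Both formulae (4) thus hold with relative error at most $CN^{3/2}e^{-d^2}$.

Finally, consider fixed $\zeta_1\ne\zeta_2$, one of which has modulus $r>1$. We have

$$
K(Nr^2)\le r^Ne^{Nr}\le e^{Nr^2-N(r-1)^2}.
$$

Moreover $|F(x)|\le NK(|x|)$ and $|M(x)|\le|x|K(|x|)$, while $K(|x_{12}|)^2\le K_{11}K_{22}$ by Cauchy–Schwarz. So every term in (21) is at most $CN^2K_{11}K_{22}$ in modulus, and $O(\zeta_1,\zeta_2)$ is exponentially small. By (20), so is $O(\zeta)$ for $|\zeta|>1$. This completes the proof for Ginibre's ensemble.

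## IV. Girko's ensemble

### A. Integration by parts

For general $\tau$, Eq. (12) is replaced by

$$
\langle\operatorname{Tr}(H-\tau G)X\rangle=\langle\operatorname{div}_GX\rangle,\qquad
\langle\operatorname{Tr}(G-\tau H)X\rangle=\langle\operatorname{div}_HX\rangle .
$$

In particular $\kappa\langle\operatorname{Tr}HX\rangle=\langle\operatorname{div}_GX+\tau\operatorname{div}_HX\rangle$. Take $X=\Psi B_j$, and use (13) and (14) with $Y=1$. For $m=1$ the last term of (14) is absent, and we find

$$
U_{11}=\Lambda_1K_{11},\qquad \Lambda_j:=\kappa(N-\theta_j)+\tau\partial_j^2+\tau^2 .\tag{25}
$$

For $m=2$ we find $V_j=[\Lambda_j+\tau^2+\tau v^{-1}(\partial_1-\partial_2)]\Phi$. Substituting $\Phi=\Delta/s$ gives

$$
sV_j=(\Lambda_j+\tau^2)\Delta+\frac{(-1)^j}{v}\big[\tau(\partial_1+\partial_2)-\kappa w_j\big]\Delta .\tag{26}
$$

With $X=\Psi A_iB_2$, the left side of (16) becomes $(z_i-\tau w_2)(U_{i2}-\Phi)+\tau\partial_{z_i}\Phi$, and the right side is unchanged. The same subtraction as before yields

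$$
us\,U_{12}=\big[z_1+z_2-2\tau w_2-\tau(\partial_{z_1}+\partial_{z_2})\big]\Delta+(\partial_2+\tau w_2-z_2)(sV_2)+sV_1/v .\tag{27}
$$

Equations (11) and (25)–(27) express both densities exactly through $\mathcal K$.

### B. Calculation with the limiting kernel

The orthonormal polynomials are $p_k(z)=\kappa^{1/4}\tau^{k/2}\mathrm{He}_k(z\sqrt{\kappa}/\sqrt{\tau})/\sqrt{k!}$, where $\mathrm{He}_k$ are the probabilists' Hermite polynomials [17]. Mehler's formula [18] states that, for $|t\tau|<1$,

$$
\sum_{k\ge0}t^kp_k(z)p_k(w)=\sqrt{\frac{\kappa}{1-t^2\tau^2}}\;\exp\frac{\kappa\,[\,tzw-t^2\tau(z^2+w^2)/2\,]}{1-t^2\tau^2}.\tag{28}
$$

At $t=1$ this is $e^{Q(z,w)}$, with $Q=zw-\tau(z^2+w^2)/2$. We first evaluate (25)–(27) with $e^Q$ in place of $\mathcal K$. Put

$$
\ell(z,w)=\kappa N-(1+\tau^2)zw+\tau(z^2+w^2),
$$

and let subscripts $ij$ denote evaluation at $(z_i,w_j)$. Then $\Lambda_je^{Q_{ij}}=\ell_{ij}e^{Q_{ij}}$, which settles (25).

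The function $\Delta$ becomes $\Delta^\infty=E-E'$, where $E=e^{Q_{11}+Q_{22}}$ and $E'=e^{Q_{12}+Q_{21}}=e^{-s}E$. The operator $\partial_1+\partial_2$ multiplies both $E$ and $E'$ by $z_1+z_2-\tau(w_1+w_2)$. With $g_j=\tau(z_1+z_2)-(1+\tau^2)w_j$, Eq. (26) therefore becomes

$$
sV_1=\ell_{11}E-\ell_{21}E'-g_1\Delta^\infty/v,\qquad
sV_2=\ell_{22}E-\ell_{12}E'+g_2\Delta^\infty/v .
$$

In (27) the first bracket multiplies $\Delta^\infty$ by $q=(1+\tau^2)(z_1+z_2)-\tau(w_1+3w_2)$. The operator $\partial_2+\tau w_2-z_2$ annihilates $E$ and multiplies $E'$ by $u$. Directly from the definitions,

$$
\partial_2\frac{g_2}{v}=\frac{g_1}{v^2},\qquad ug_2=\ell_{12}-\ell_{22},\qquad
q+\partial_2\ell_{22}=\frac{\ell_{12}-\ell_{11}}v,\qquad q+\partial_2\ell_{12}=\frac{\ell_{22}-\ell_{21}}v .
$$

The coefficients of $E$ and of $-E'$ on the right of (27) are thus

$$
q+\partial_2\ell_{22}+\frac{\ell_{11}}v=\frac{\ell_{12}}v,\qquad
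q+\partial_2\ell_{12}+\frac{\ell_{21}}v+u\Big(\ell_{12}+\frac{g_2}v\Big)=\frac{(1+s)\,\ell_{12}}v .
$$

The results of the replacement are the entire functions

$$
U_{11}^\infty=\ell_{11}e^{Q_{11}}\quad(m=1),\qquad U_{12}^\infty=\ell_{12}\,E\,\varphi(s)\quad(m=2).\tag{29}
$$

### C. Error estimate

Throughout this subsection $|z|,|w|\le C\sqrt N$, and $\eta>0$ is fixed. For $z=x+iy$ and $t$ near $1$, Eq. (28) gives

$$
\mu(z)\sum_{k\ge0}t^{k-N}|p_k(z)|^2\le Ce^{f(t)-f(1)},\qquad
f(t)=\frac{\kappa tx^2}{1+t\tau}+\frac{\kappa ty^2}{1-t\tau}-N\log t .\tag{30}
$$

Here $f'(1)=-\ell(z,\bar z)/\kappa$, and $|f''|\le CN$ near $1$.

Suppose that $\ell(z,\bar z)\ge\eta N$. A fixed $t$ slightly above $1$ shows that $\mu(z)\sum_{k\ge N}|p_k(z)|^2\le Ce^{-cN}$. The sum over all $k$ equals $1/\mu(z)$. By Cauchy–Schwarz, for two such points,

$$
|\mathcal K|,\ |e^Q|\le[\mu(z)\mu(w)]^{-1/2},\qquad |\mathcal K-e^Q|\le Ce^{-cN}[\mu(z)\mu(w)]^{-1/2}.
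$$

Let $z_1,z_2$ be two such points. Moving an argument by at most $3N^{-1/2}$ changes $\log\mu$ and $\ell$ by bounded amounts. On the polydisk of that radius around $(z_1,z_2,\bar z_1,\bar z_2)$ we therefore have

$$
|\Delta-\Delta^\infty|\le Ce^{-cN}\big/\big[\mu(z_1)\mu(z_2)\big].
$$

By (26) and (27), $s^3(U_{12}-U_{12}^\infty)$ is obtained from $\Delta-\Delta^\infty$ by a fixed differential operator with coefficients polynomial in $N,z_i,w_j$. By Cauchy's estimates, applying it costs only a power of $N$.

Division by $s^3$ costs at most $N^3$. This is immediate if $|z_1-z_2|\ge N^{-1/2}$. Otherwise it follows from the maximum principle, as in Sec. III D, now with the torus $|u|=|v|=N^{-1/2}$. Thus replacing $U_{12}$ by $U_{12}^\infty$ in (11) causes an error of at most $Ce^{-cN}$. The argument for $U_{11}$ is the same, without the division.

If instead $\ell(z_i,\bar z_i)\le-\eta N$ for some $i$, take $t$ slightly below $1$ in (30). This gives $\mu(z)\mathcal K(z,\bar z)\le Ce^{-cN}$ near $z_i$. Each term of $\Delta$ contains a factor with first argument $z_i$. The preceding estimates then apply to $\mathcal K$ and $\Delta$ themselves, and the densities are exponentially small.

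## V. Summary and discussion of the results

### A. Ginibre's ensemble

Section III proves the following statements for $\tau=0$.

1. For every $N\ge2$, the densities are given exactly by (20), and by (11) with (21).
2. Let $d\ge0$ and $|\zeta|,|\zeta_1|,|\zeta_2|\le1-(d+1)/\sqrt N$. Then both formulae (4) hold with relative error at most $CN^{3/2}e^{-d^2}$, where $C$ is absolute. There is no restriction on $\zeta_1-\zeta_2$.
3. At fixed distinct arguments, each density is exponentially small in $N$ if one of its arguments lies outside the closed unit disk.

The second statement covers microscopic, mesoscopic and macroscopic separations together. In particular, for fixed $\zeta_1\ne\zeta_2$ in the open disk,

$$
O(\zeta_1,\zeta_2)\longrightarrow-\frac{1-\zeta_1\bar\zeta_2}{\pi^2|\zeta_1-\zeta_2|^4}.
$$

The exact formulae describe the same quantities as Theorem 1 of [8] with one or two eigenvalues fixed, so it is their derivation that is new.

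On the unit circle, $O(\zeta)/N\to0$, since $F(N)=M(N)\le C\sqrt Ne^N$. The summary in [2] also includes the circle in the region where the off-diagonal density vanishes, but there the strict inequality of its Sec. III is needed. Indeed, $K(-N)$ and $F(-N)$ are alternating sums of unimodal terms, and so are bounded by $Ce^N/\sqrt N$ and $Ce^N$ respectively. Since $e^{-N}K(N)\to1/2$, Eq. (21) gives $O(1,-1)\to-1/(32\pi^2)$.

### B. Girko's ensemble

Fix $|\tau|<1$. For every $N\ge2$ the densities are given exactly by (11) and (25)–(27). Let

$$
h(\zeta_1,\zeta_2)=1-\kappa^{-2}(\zeta_1-\tau\bar\zeta_2)(\bar\zeta_2-\tau\zeta_1),
$$

so that $h(\zeta,\zeta)>0$ is the open ellipse with semi-axes $1\pm\tau$. On each compact subset of it, with additive errors at most $Ce^{-cN}$,

$$
O(\zeta)\simeq\frac N\pi\,h(\zeta,\zeta),\qquad
O(\zeta_1,\zeta_2)\simeq-\frac{N^2}{\pi^2\kappa}\,h(\zeta_1,\zeta_2)\,\varphi\Big(\frac{N|\zeta_1-\zeta_2|^2}{\kappa}\Big).\tag{31}
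$$

The constants depend on $\tau$ and on the compact set. At fixed arguments, each density is exponentially small if one of them lies outside the closed ellipse.

For fixed distinct interior points, (31) gives

$$
O(\zeta_1,\zeta_2)\longrightarrow-\frac{(1-\tau^2)^2-(1+\tau^2)\zeta_1\bar\zeta_2+\tau(\zeta_1^2+\bar\zeta_2^2)}{\pi^2(1-\tau^2)\,|\zeta_1-\zeta_2|^4}.
$$

This is the diagrammatic result of [2], with the prefactor $(1-\tau)^2$ printed there corrected to $(1-\tau^2)^{-1}$. The corrected form agrees with Eq. (58) of [11].

## VI. Implications

Both remarks concern $\tau=0$.

### A. The banded determinants

Equations (20) and (21) evaluate the determinants of [2]. To see this directly, take $G$ triangular and remove its last row and column, whose diagonal entry is $\lambda$. Marking the smaller resolvents by primes, block inversion shows that the average of $1+\operatorname{Tr}A_iB_j$ over the rest of that column is

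$$
\Big(1+\frac1{(z_i-\lambda)(w_j-\bar\lambda)}\Big)\big(1+\operatorname{Tr}A_i'B_j'\big).
$$

Iteration gives the product formula of [2]. Expanding the two Vandermonde factors in (6) then turns $U_{11}$ (for $m=1$) and $U_{12}$ into its tridiagonal and pentadiagonal moment determinants.

### B. Conditional averages

The argument of Sec. III D, applied to $\Phi=\Delta/s$, gives $\pi^2\rho_2=1-e^{-s}$ with relative error at most $Ce^{-d^2}$. Hence, for distinct $z_1,z_2$ with $|z_i|\le\sqrt N-d-1$,

$$
\langle O_{12}\mid\lambda_1=z_1,\lambda_2=z_2\rangle\simeq-\frac{(N-z_1\bar z_2)\,\varphi(s)}{1-e^{-s}},\qquad s=|z_1-z_2|^2 .
$$

The relative error is at most $CN^{3/2}e^{-d^2}$ once this quantity is small. This recovers Theorem 1.3 of [6] without its restrictions on the separation.

## VII. Conclusions

In the complex Ginibre and Girko ensembles, the two mean overlap densities are obtained from the eigenvalue kernel by differentiation. The reason is that the loop equation (16), summed over the two fixed eigenvalues, contains on its right side only quantities already given by (15). The large-$N$ formulae then require only a bound on the tail of the kernel. The argument concerns mean values; for the distribution of the diagonal overlaps see [6,12].

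## References

[1] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).

[2] B. Mehlig and J. T. Chalker, J. Math. Phys. **41**, 3233 (2000). Our comments refer to the text of arXiv:cond-mat/9906279.

[3] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[4] V. L. Girko, Theory Probab. Appl. **30**, 677 (1986).

[5] M. Walters and S. Starr, J. Math. Phys. **56**, 013301 (2015).

[6] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020); arXiv:1801.01219.

[7] N. Crawford and R. Rosenthal, Ann. Appl. Probab. **32**, no. 4 (2022), doi:10.1214/21-AAP1746.

[8] G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski, Random Matrices Theory Appl. **9**, 2050015 (2020); arXiv:1903.09016.

[9] M. J. Crumpton, Y. V. Fyodorov and T. R. Würfel, arXiv:2402.09296.

[10] M. A. Nowak and W. Tarnowski, arXiv:1801.02526.

[11] P. Bousseyroux, arXiv:2609.22334.

[12] Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018); arXiv:1710.04699.

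[13] B. Eynard, arXiv:math-ph/0504034, Eq. (IV.1-31).

[14] M. Bertola and B. Eynard, arXiv:hep-th/0303161; M. Bergère and B. Eynard, arXiv:math-ph/0605010.

[15] Z. Chen, Z. Xiao and S. Ryu, arXiv:2609.22079.

[16] M. L. Mehta, *Random Matrices*, 2nd ed. (Academic Press, 1991), Chap. 15 and Appendix 35.

[17] P. Di Francesco, M. Gaudin, C. Itzykson and F. Lesage, Int. J. Mod. Phys. A **9**, 4257 (1994); Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. **79**, 557 (1997).

[18] *NIST Digital Library of Mathematical Functions*, Sec. 18.18 (Poisson kernel for Hermite polynomials).
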